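\documentclass[a4paper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\prob}[1]{\mathsf{Pr}\left( #1 \right)}
\newcommand{\Relay}{\mathsf{Relay}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{On Computing MAX in Noisy Random Planar Networks by Majority Votes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kanoria and Manjunath showed that, with high probability, a random
planar network of $n$ nodes with independent link noise bounded below
$1/2$ can compute the maximum of its $n$ bits, with any fixed error
probability, using $\Theta(n)$ transmissions in
$\Theta(\sqrt{n/\log n})$ time. Their proof rests on Newman's noisy
broadcast protocol and on the tree-code simulation theorem of
Rajagopalan and Schulman. We give a short, self-contained proof that
uses neither. The protocol is deterministic and oblivious, and it
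corrects errors only by repetition and majority vote.
\end{abstract}

\section{Introduction}
We study a planar sensor network in which every node holds a bit and a
sink must learn the maximum (MAX, or OR) of these bits. With the radio
range at the order of the connectivity threshold, the task takes
$\Theta(n)$ transmissions and $\Theta(\sqrt{n/\log n})$ time over
noiseless links \cite{Khude05}. The main theorem of Kanoria and
Manjunath \cite{Kanoria07} is that, for any fixed error probability,
noise changes neither order. By contrast, parity needs
$\Omega(n\log\log n)$ transmissions over noisy links \cite{Dutta15}.

The proof in \cite{Kanoria07} cuts the network into single-hop cells
and imports two substantial results. Within a cell, Newman's protocol
\cite{Newman04} finds a `witness', a node holding the cell's maximum.
The identity of the witness is then distributed reliably and its bit is
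confirmed, and a further technique from \cite{Newman04} makes the
schedule independent of the data. Between cells, a noiseless protocol
is simulated using tree codes \cite{Rajagopalan94}. Ling and Scarlett
\cite{Ling22} later found a far simpler way to carry one bit along a
noisy line in linear time. Their scheme cannot just be substituted into
\cite{Kanoria07}, for a reason given in Section~\ref{sec:disc}.

Two observations lead to a direct proof. First, the witness never has
to be named. It is enough that every node keep a private, noisy copy of
the witness's \emph{bit}, and it can do so by following the one-bit
results of a tournament. Second, fast relaying is needed on only about
$\log n$ rows of cells and one column. These are so few that their
relays can afford to transmit all the time.

The remaining ingredients are borrowed. The cells, the two stages and
the use of a witness to prevent false alarms come from
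\cite{Kanoria07}, which builds on \cite{Newman04}. Tournaments whose
matches lengthen towards the final are due to Feige, Raghavan, Peleg
and Upfal \cite{Feige94}. Using listeners' independent copies of a bit
goes back to Gallager \cite{Gallager88}, and is applied to OR in
\cite{Feige00,Newman04}. Our recursion on a line, with its constants,
is that of \cite{Ling22}, adapted to accumulate an OR. Everything that
we need from these works is proved below.

\section{Model and Problem Description}
\label{sec:model}
The model is that of \cite{Kanoria07}. There are $n$ nodes, placed
independently and uniformly in $[0,1]^2$. Node $i$ holds
$x_i\in\{0,1\}$. One node, whose position may be arbitrary, is the sink
and must output $f=\max_i x_i$. The transmission radius is
$r_n=\sqrt{13.75\log n/n}$, with natural logarithms.

In each time slot a node may broadcast one bit. A node within distance
$r_n$ receives it, provided that all other transmitters of that slot
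are farther than $(1+\Delta)r_n$ from this receiver. Here $\Delta\ge0$
is a constant. A protocol is \emph{oblivious} if the placement of the
nodes alone determines who transmits in each slot.

Each pair (slot, receiver) is \emph{faulty} with probability at most
$\epsilon_0<1/2$, independently of all other pairs. A reception that is
not faulty is correct. The outcome of a faulty reception is chosen by
an adversary who knows the data and all faults, past and future. An
adversary who always flips the bit gives binary symmetric channels. The
general case covers the clairvoyant adversary of \cite{Feige00}.

\subsection{Summary of Results and Organization of the Paper}
Fix $\epsilon\in(0,1/2)$. Throughout, $n$ is large, and implied
constants may depend on $\epsilon$, $\epsilon_0$ and $\Delta$.
Section~\ref{sec:main} constructs, for all placements outside a set of
probability $o(1)$, an oblivious protocol that errs with probability
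below $\epsilon$ and uses $\Theta(n)$ transmissions and
$\Theta(\sqrt{n/\log n})$ slots. This is Theorem~2 of \cite{Kanoria07}.
The only outside result used is the Chernoff bound.
Section~\ref{sec:disc} compares the two proofs.

\section{MAX in a Noisy Random Planar Network}
\label{sec:main}
As in \cite{Kanoria07}, divide the square into $L\times L$ equal cells,
where $L=\lceil\sqrt{n/(2.75\log n)}\,\rceil$. Call two cells adjacent
if they share a side. Nodes in the same cell or in adjacent cells are
within distance $\sqrt5/L\le r_n$.

The number $N$ of nodes in a cell is binomial with mean
$\mu=(2.75-o(1))\log n$. The Chernoff bounds
$\prob{N\le\mu/10}\le e^{-0.9^2\mu/2}$ and
$\prob{N\ge3\mu}\le e^{-\mu}$ are both $O(n^{-1.1})$. There are
$L^2\le n$ cells, so with probability $1-o(1)$ all of them satisfy
\begin{equation}
\tfrac14\log n\le N\le 9\log n. \label{eq:cells}
\end{equation}
Fix such a placement. Choose a node in each cell as its \emph{center},
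choosing the sink in the sink's cell.

If $t$ independent events each have probability at most $q\le1/2$, then
\begin{equation}
\prob{\text{at least $t/2$ occur}}\le\bigl(4q(1-q)\bigr)^{t/2}
\le(4q)^{t/2}. \label{eq:maj}
\end{equation}
Indeed, we may raise all the probabilities to $q$. Each of the at most
$2^t$ outcomes in question then has probability at most
$(q(1-q))^{t/2}$. Tied majority votes are resolved as $0$.

We dispose of interference and reduce the noise in one step. Color the
cells by their two coordinates modulo $D=\lceil3\Delta\rceil+6$. In a
\emph{round}, the $D^2$ colors take turns of $R$ slots each. During its
turn, a cell may have one of its nodes send a bit $R$ times. Listeners
in that cell and in the adjacent cells take the majority. All other
transmitters are at distance at least $(D-2)/L>(1+\Delta)r_n$ from
these listeners, since $r_n\le3/L$. Call such a repeated reception
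faulty if at least half of its $R$ copies are. By (\ref{eq:maj}), a
constant $R$ makes the probability of this at most
\[
p=\min\{\epsilon,e^{-16}\}/112 .
\]
From now on we work with rounds, at a constant factor in time and
transmissions. Thus every cell can send one bit per round while hearing
its neighbors, and receptions are independently faulty with probability
at most $p$. A node hears itself without fault.

\subsection{Stage 1: Intra-cell Computation}
All cells run this stage in parallel. Consider a cell with nodes
$1,\ldots,m$, and put $d=\lceil\log_2m\rceil$. By (\ref{eq:cells}),
$2d\le m$ for large $n$. Take a complete binary tree with $2^d<2m$
leaves, which have height $0$. Assign each leaf to a node so that every
node owns at least one, and let $z_\lambda$ be the bit of the owner of
leaf $\lambda$. Write $v_0,v_1$ for the children of a vertex $v$.

Every node $i$ will store a bit $y_i(v)$ for every vertex $v$. In a
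\emph{poll of $v$ of size $t$}, nodes $i=1,\ldots,t$ send $y_i(v)$ in
turn, and the center takes the majority. The protocol is as follows.
\begin{enumerate}
\item For each leaf $\lambda$, the owner broadcasts $z_\lambda$. Node
$i$ stores what it hears as $y_i(\lambda)$.
\item For $k=1,\ldots,d$, a \emph{match} is played at each vertex $v$
of height $k$. The center takes a poll of $v_1$ of size $2k$ and
broadcasts the result, $b_v$, a total of $2k$ times. Node $i$ takes the
majority $b$ of the copies it hears and sets $y_i(v)=y_i(v_b)$.
\item The center takes a final poll of the root, of size $m$. The
result is the output of the cell.
\end{enumerate}
The schedule is fixed, and the number of transmissions is
\[
2^d+\sum_{k=1}^d 4k\,2^{d-k}+m\le 9\cdot2^d+m\le19m .
\]

Define the \emph{winner} $w(v)$, a leaf below $v$, by
$w(\lambda)=\lambda$ and $w(v)=w(v_{b_v})$. This uses the results $b_v$
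that the center actually obtained, right or wrong. Call a poll of $v$
\emph{accurate} if it returns $z_{w(v)}$. We claim that a poll of size
$t$ of a vertex $v$ of height $h$ satisfies
\begin{equation}
\prob{\text{the poll is inaccurate}}\le2^h(28p)^{t/2}. \label{eq:poll}
\end{equation}

To prove this, fix a leaf $\lambda$ below $v$. Call a polled node $i$
\emph{bad for $\lambda$} if any of the following holds:
\begin{itemize}
\item its reception of $z_\lambda$ in step 1 is faulty;
\item for some internal vertex $u$ on the path from $\lambda$ to $v$,
including $v$, at least half of its receptions of $b_u$ are faulty;
\item the center's reception of its answer in this poll is faulty.
\end{itemize}
By (\ref{eq:maj}), this has probability at most
$p+\sum_{k\ge1}(4p)^k+p\le7p$. For different $i$, these events are
determined by the faults in fixed, disjoint sets of receptions, so they
are independent. Apply (\ref{eq:maj}) again and sum over the $2^h$
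leaves. Except with probability $2^h(28p)^{t/2}$, for \emph{every} leaf
$\lambda$ below $v$ fewer than half of the polled nodes are bad for
$\lambda$. In particular this holds for $\lambda=w(v)$. A node that is
not bad for $w(v)$ hears $z_{w(v)}$ correctly, copies it up the path
from $w(v)$ to $v$, and delivers it to the center. The poll is then
accurate, which proves (\ref{eq:poll}).

By (\ref{eq:poll}) and (\ref{eq:cells}), a final poll is inaccurate
with probability at most
\[
2^d(28p)^{m/2}\le(112p)^{m/2}\le e^{-8m}\le n^{-2}.
\]
So, except with probability $1/n$, every cell outputs the bit of its
winner. Let $\hat f$ be the OR of the outputs of all cells. There are
two cases.
\begin{enumerate}
\item $f=0$. Every winner holds $0$, however the matches went. Hence
$\prob{\hat f\ne f}\le1/n$.
\item $f=1$. Fix one cell and one leaf $\lambda$ of its tree with
$z_\lambda=1$. If the poll in the match at $v$ is accurate, then
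$b_v=z_{w(v_1)}$, and therefore
$z_{w(v)}=z_{w(v_0)}\vee z_{w(v_1)}$. So the winner of this cell holds
$1$ unless one of the $d$ matches above $\lambda$ has an inaccurate
poll. By (\ref{eq:poll}), that has probability at most
\[
\sum_{k\ge1}2^{k-1}(28p)^k\le56p\le\epsilon/2 .
\]
Hence $\prob{\hat f\ne f}\le\epsilon/2+1/n$.
\end{enumerate}
We have proved the following.

\begin{lemma}\label{lem:one}
Under (\ref{eq:cells}), Stage~1 is oblivious and uses $O(\log n)$ slots
and $O(n)$ transmissions. It leaves one bit at each center, and the OR
$\hat f$ of these bits differs from $f$ with probability at most
$\epsilon/2+1/n$.
\end{lemma}

\subsection{Stage 2: Inter-cell Computation}
Only the centers take part in this stage. We first treat a line, using
the recursion of \cite{Ling22}.

Consider a directed line of $4^k$ links. Its first node is handed a bit
$a$, and its other nodes hold bits $c_1,\ldots,c_{4^k}$. The procedure
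$\Relay_k$ is to produce $a\vee c_1\vee\cdots\vee c_{4^k}$ at the last
node. In $\Relay_0$, the bit $a$ is sent once and the receiver ORs what
it hears with $c_1$. On a line of $4^{k+1}$ links, a \emph{pass} runs
$\Relay_k$ on the four quarters in succession, the output of each being
handed to the next. $\Relay_{k+1}$ makes three passes from the same
$a$, started at times $0$, $3^k$ and $2\cdot3^k$, and outputs the
majority of their results.

The passes overlap in time, but they never compete for a link. Indeed,
suppose inductively that $\Relay_k$ uses each link once per round
during one interval of $3^k$ rounds, and at no other time. The same is
then true of a pass, and the three shifted intervals tile an interval
of $3^{k+1}$ rounds. The duration $T_k$ of $\Relay_k$ satisfies $T_0=1$
and $T_{k+1}=4T_k+2\cdot3^k$, so
\[
T_k=3\cdot4^k-2\cdot3^k .
\]

Call a run of $\Relay_0$ \emph{spoiled} if its reception is faulty.
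Call a run of $\Relay_{k+1}$ spoiled if at least two of its passes
contain a spoiled run of $\Relay_k$. By induction, an unspoiled run has
the correct output, whatever its inputs. Let $p_k$ be the largest
probability that a run of $\Relay_k$ is spoiled. The three passes use
disjoint receptions, so $p_{k+1}\le3(4p_k)^2$, that is,
$48p_{k+1}\le(48p_k)^2$. Since $48p_0\le1/2$,
\begin{equation}
p_k\le2^{-2^k}. \label{eq:relay}
\end{equation}

Choose $K$ with $L\le4^K<4L$. To \emph{sweep} a segment of a row or
column of centers, extend it backwards to $4^K$ links by fictitious
nodes holding $0$, and run $\Relay_K$ with $a=0$. The first real center
simulates the fictitious part without noise. A sweep takes at most
$12L$ rounds, and hence at most $12L^2$ transmissions. It brings the OR
of the segment to its last center, except with probability
$2^{-\sqrt L}$.

Now put $H=\lceil L/\log n\rceil$, and split the rows of cells into
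$B\le\lceil\log n\rceil$ bands of at most $H$ consecutive rows. Call
the bottom row of a band its \emph{highway}. Stage~2 has three steps.
In each, a center replaces its bit by the OR that it obtains.
\begin{enumerate}
\item In all columns of all bands in parallel, pass the running OR down
to the highway, one hop at a time. Repeat each hop
$\lceil\log n\rceil$ times and decode by majority.
\item On all highways in parallel, sweep from the left end to the
sink's column, and then from the right end to the sink's column.
\item In the sink's column, sweep from the top to the sink, and then
from the bottom to the sink.
\end{enumerate}
If no hop or sweep fails, the sink ends with $\hat f$.

Step 1 takes at most $H\lceil\log n\rceil=O(L)$ rounds and
$L^2\lceil\log n\rceil=O(n)$ transmissions. By (\ref{eq:maj}), each of
its at most $n$ hops fails with probability at most
$(4p)^{(\log n)/2}\le n^{-2}$. Steps 2 and 3 consist of $2B+2$ sweeps
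in four batches. They take at most $48L$ rounds and
$12L^2(2B+2)=O(n)$ transmissions, and they fail with probability at
most $(2B+2)2^{-\sqrt L}\le1/n$ for large $n$. This proves the second
lemma.

\begin{lemma}\label{lem:two}
Under (\ref{eq:cells}), Stage~2 is oblivious and uses
$O(\sqrt{n/\log n})$ slots and $O(n)$ transmissions. It delivers
$\hat f$ to the sink, except with probability $2/n$.
\end{lemma}

By Lemmas~\ref{lem:one} and~\ref{lem:two}, the total error probability
is at most $\epsilon/2+3/n<\epsilon$ for large $n$. No oblivious
protocol with error below $1/2$ can improve the order of either cost.
Every node other than the sink must transmit. Also, by
(\ref{eq:cells}), some node is at distance at least $1/2$ from the
sink, and its bit needs at least $1/(2r_n)$ slots to influence the
sink. We have obtained the theorem of \cite{Kanoria07}.

\begin{theorem}\label{thm:main}
Fix $\epsilon_0<1/2$, $\Delta\ge0$ and $\epsilon>0$, and consider the
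network of Section~\ref{sec:model}, with binary data and radius
$r_n=\Theta(\sqrt{\log n/n})$. With probability $1-o(1)$ over the
placement of the nodes, there is a deterministic oblivious protocol
with $\Theta(n)$ transmissions and $\Theta(\sqrt{n/\log n})$ slots
that, for every input and every adversary, computes MAX at the sink
with error probability less than $\epsilon$.
\end{theorem}

\section{Discussion}
\label{sec:disc}
\subsection{The witness}
In Stage~1, the outcome of a match changes which stored bit a node will
report, but never who speaks. The protocol is therefore oblivious from
the start, and no identity is encoded or sent. The single estimate
(\ref{eq:poll}) serves both to find the witness and to confirm its bit.
Its proof covers all possible winners at once, so it needs no
conditioning on earlier matches and no separate argument for the
clairvoyant adversary.

\subsection{The highways}
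The inter-cell stage of \cite{Kanoria07} covers the grid with
$\Theta(n/\log^2n)$ lines of $\Theta(\log n)$ links each. On such a
line, (\ref{eq:relay}) gives only $2^{-\Theta(\sqrt{\log n})}$, which
is too weak for a union bound. Lengthening the lines until
(\ref{eq:relay}) gives $1/n$ costs $3^k=\Theta((\log n)^{\log_23})$
transmissions per link, whereas the budget is $O(\log n)$ per link on
average. The highways remove this conflict. Plain repetition is slow by
a factor of $\log n$, but it is used over only a $1/\log n$ fraction of
the diameter.

\subsection{Energy and processing}
By (\ref{eq:cells}), each transmission reaches $O(\log n)$ nodes. If
receptions also cost energy, the total is therefore $O(n\log n)$, as in
\cite{Kanoria07}. The nodes compute only majorities, ORs and choices
between two stored bits. The expense of decoding tree codes, noted as a
drawback in \cite{Kanoria07}, does not arise.

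\section{Conclusion}
The order-optimal computation of MAX with fixed error probability
follows from one estimate for polls and one recursion on a line. We
have not tried to optimize the constants, and we have not treated the
separate result of \cite{Kanoria07} on histograms. It would be
interesting to have an equally short proof of that result.

\end{document}
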